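\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\renewcommand{\qedsymbol}{$\blacklozenge$}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Bidding Along Curves in Two Simultaneous Auctions\\ for Complementary Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether two private values produce two-dimensional bids when complementary goods are sold in two simultaneous first-price auctions. The synergy is nonzero and nondecreasing in the values, as in Shin (2013), and the primitives are regular. We show that every symmetric equilibrium gives positive probability to a single nondecreasing curve of bid pairs, with an explicit bound that does not depend on the bid increment. With two bidders and continuous bids, a curve receives positive probability in every equilibrium, symmetric or not. In these settings the bids have no joint density, however small the synergy.
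\end{abstract}

\section{Introduction}

This paper examines the distribution of equilibrium bids in the model of \citet{shin}. Two goods are sold in separate first-price auctions at the same time. Each bidder has a private value for each good and earns a synergy if she wins both. Shin proves that an equilibrium exists on a finite bid grid, and offers the model as a framework for applied work. An applied researcher would expect a smooth distribution of value pairs to generate a smooth distribution of bid pairs, as it does when there is no synergy. We ask whether that is so, and find that it is not. With positive probability, a bidder's two bids lie on one fixed nondecreasing curve.

Theorem 1 treats symmetric equilibria, with any number of bidders and with discrete or continuous bids. It bounds from below the probability of the two frontiers of the bid support. The bound is positive whenever the pair is, with positive probability, worth more than the sum of the highest stand-alone values. Theorem 2 removes the symmetry requirement for two bidders, assuming a common Lipschitz utility, strictly increasing stand-alone values, and type densities bounded away from zero and infinity. It covers all equilibria with continuous bids and all limits of equilibria on finer and finer grids.

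Three lines of earlier research are related to ours. The first concerns existence. \citet{shin} applies the theorem of \citet{reny}. \citet{gkss} extend his result to many bidders and objects, and treat continuous bids with a single global bidder or with endogenous tie-breaking. The second concerns estimation. \citet{gks} recover preferences over combinations from the bidders' first-order conditions, an approach that takes the bid distribution to be smooth. Their model is broader than ours and we make no claim about their application, but our results show that smoothness fails in a benchmark case.

The third line finds bids on curves for other reasons. In \citet{kr}, types are one-dimensional to begin with. \citet{szentes}, the closest work we know, constructs mixed equilibria supported on two curves under complete information. \citet{ek} find that a bidder in a pay-your-bid auction of identical units may bid the same amount for units that she values differently. There the auction itself orders her bids. Bunching of multidimensional types is also familiar from screening \citep{rc}. Here the auctions are unrelated, types have a two-dimensional density, and the curve is shown to be a necessary feature of equilibrium. To our knowledge this has not been observed before.

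The reason is as follows. Take a bidder on the lower-right frontier of the bid support. If that frontier has probability zero, then whenever she barely wins object 1 she loses object 2. At the margin she pays for the stand-alone value only. The marginal cost of winning is therefore never above the highest stand-alone value, and the same is true of object 2. High types also collect the synergy, so they would all move to the highest bids. Without symmetry the frontier may pass from one bidder to the other infinitely often, and a finer argument is needed.

Section 2 describes the environment and states the theorems. Sections 3 and 4 prove them, and section 5 concludes.

\section{Bid distributions in simultaneous first-price auctions}

\subsection{Environment}

\begin{description}
\item[Bidder] $i\in\{1,\dots,N\}$, where $N\ge2$.

\item[Object] $k\in\{1,2\}$. Bidder $i$ has a type $x=(x_1,x_2)\in[0,1]^2$ with distribution $G_i$. Types are independent across bidders.

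\item[Bid] A pair $b=(b_1,b_2)\in B^2$. The set $B$ is either $[0,\bar u]$ or a finite subset of it, where $\bar u=u(1,1)$. Each object goes to a highest bidder, who pays her bid. Ties are broken uniformly and independently across objects.

\item[Utility] Utility is quasilinear. Object $k$ alone is worth $v_k(x_k)$, and the pair is worth
\[
u(x)=v_1(x_1)+v_2(x_2)+\lambda(x).
\]
\end{description}

We maintain the three assumptions of \citet{shin}, excluding only the case of no synergy.

\begin{itemize}
\item[(A1)] $v_1$ and $v_2$ are nonnegative and nondecreasing.
\item[(A2)] $\lambda\ge0$, and $\lambda$ is not identically zero.
\item[(A3)] $\lambda$ is nondecreasing in the coordinatewise order.
\end{itemize}
Write $\bar v_k=v_k(1)$ and $\bar\lambda=\lambda(1,1)>0$. Theorem 2 also uses a regularity condition.
\begin{itemize}
\item[(A4)] $v_1$ and $v_2$ are strictly increasing, $v_1,v_2,\lambda$ are Lipschitz, and each $G_i$ has a density on $[0,1]^2$ that is bounded away from zero and infinity.
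\end{itemize}
Shin's leading example has $v_k(x_k)=x_k$ and $\lambda=\alpha>0$ off the axes. The axes have probability zero, so we may take $\lambda\equiv\alpha$.

Strategies may be mixed. In an \emph{equilibrium}, each bidder's bid is almost surely a best response for her type. Let $\mu_i$ be the resulting distribution of her bid pair. An equilibrium is \emph{symmetric} if all bidders have the same type distribution $G$ and use the same strategy.

\subsection{Chains of bids}

\begin{definition}
A \emph{chain} is a compact subset of $\mathbb R^2$ that is totally ordered by the coordinatewise order.
\end{definition}

On a chain, both coordinates are nondecreasing Lipschitz functions of $b_1+b_2$. A chain therefore lies on a nondecreasing curve of finite length and has area zero.

\begin{definition}
For $P\subset\mathbb R^2$, let
\begin{align*}
\Omega_1(P)&=\{b: b_1<p_1 \text{ and } b_2>p_2 \text{ for some } p\in P\},\\
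\Omega_2(P)&=\{b: b_2<p_2 \text{ and } b_1>p_1 \text{ for some } p\in P\}.
\end{align*}
The \emph{frontiers} of a compact set $K$ are $\Gamma_k=K\setminus\Omega_k(K)$, for $k=1,2$.
\end{definition}

Thus $\Gamma_1$ is the lower-right frontier and $\Gamma_2$ is the upper-left one. Both are chains, since $\Omega_k(K)$ is open and contains one of any two unordered points of $K$. For a common type distribution $G$, define
\[
\sigma(x)=\frac{u(x)-\bar v_1-\bar v_2}{\bar\lambda},
\qquad
\delta=\frac{1}{2(N-1)}\,\sup_{r>0}\; r\,G\{\sigma\ge r\}.
\]
Since $\sigma(1,1)=1$, we have $\delta>0$ whenever $u$ is continuous at $(1,1)$ and this point is in the support of $G$. In particular, $\delta>0$ under (A4).

\begin{theorem}
Assume (A1)--(A3). Take a symmetric equilibrium, with discrete or continuous bids. Let $\mu$ be its bid distribution, and let $\Gamma_1,\Gamma_2$ be the frontiers of the support of $\mu$.
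\begin{itemize}
\item[(a)] If $b$ is in the support and is a best response for type $x$, then
\[
\sum_{k=1}^2\Pr\big(b\text{ loses object $k$ to a bid pair in }\Gamma_k\big)
\;\ge\;\sigma(x)\Pr\big(b\text{ does not win both}\big).
\]
\item[(b)] $\mu(\Gamma_1)+\mu(\Gamma_2)\ge\delta$.
\end{itemize}
\end{theorem}

\begin{theorem}
Assume $N=2$ and (A1)--(A4). The distributions $G_1$ and $G_2$ may differ.
\begin{itemize}
\item[(a)] If $B=[0,\bar u]$, then in every equilibrium there is a chain $\Gamma$ with $\mu_1(\Gamma)+\mu_2(\Gamma)>0$.
\item[(b)] The same conclusion holds if $(\mu_1,\mu_2)$ is a weak limit of equilibrium bid distributions for finite sets $B_n$ that converge to $[0,\bar u]$ in Hausdorff distance.
\end{itemize}
\end{theorem}

In Shin's example with two bidders, uniform types and $\alpha\le1$, the choice $r=1/3$ gives $\delta\ge\alpha^2/27$ on every grid. Theorem 1 also has an observable consequence. If $B$ has $M$ points, one frontier has probability at least $\delta/2$ and has fewer than $2M$ points. By the Cauchy--Schwarz inequality, two given bidders tie on \emph{both} objects with probability at least $\delta^2/(8M)$. Bids spread evenly over the grid would give $1/M^2$.

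The following examples have $N=2$, continuous bids and $v_k(x_k)=x_k$. The first shows that the chain can carry all the probability. The second shows that (A3) cannot be dropped.

\begin{example}
Let types be uniform and $\lambda\equiv\alpha\ge1$. Let $F$ be the distribution function of $x_1+x_2$, and put $\beta(a)=\frac1{2F(a)}\int_0^a(y+\alpha)\,dF(y)$. Suppose the opponent bids $\beta$ of the sum of her values on each object. Bids outside the range of $\beta$ can be ignored. For $a_1\ge a_2$, the bid $(\beta(a_1),\beta(a_2))$ earns
\[
\frac12\sum_{k}\int_0^{a_k}(x_1+x_2-y)\,dF(y)+\frac12(x_1-x_2-\alpha)\big(F(a_1)-F(a_2)\big).
\]
The last term is nonpositive, and the case $a_1\le a_2$ is symmetric. So $a_1=a_2=x_1+x_2$ is optimal, and we have an equilibrium supported on the diagonal.
\end{example}

\begin{example}
Let $\lambda(x)=\alpha x_1x_2(1-x_1)(1-x_2)$ with $\alpha>0$ small, and let
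\[
T(x)=\frac{\big(x_1+\lambda(x)x_2,\;x_2+\lambda(x)x_1\big)}{1-\lambda(x)^2}.
\]
This map fixes the boundary of the square and is $C^1$-close to the identity, so it is a diffeomorphism of the square. Let $G$ be the distribution under which $T(x)$ is uniform. Then (A1), (A2) and (A4) hold. Against the strategy $T/2$, the bid $t/2$ with $t\in[0,1]^2$ earns $\sum_k(x_k-t_k/2)t_k+\lambda(x)t_1t_2$. This is strictly concave in $t$ and is maximized at $T(x)$. So $T/2$ is a symmetric equilibrium, and its two bids are independent and uniform.
\end{example}

\section{Proof of Theorem 1}

We first bound the cost of raising a bid, by walking along a staircase of optimal bids. We then consider a deviation to the highest bids.

\subsection{The cost of raising a bid}

\begin{lemma}\label{stair}
(i) Let $P\subset\mathbb R^2$ be finite and let $t_0\le\max_{p\in P}p_1$. There are numbers $t_0<t_1<\dots<t_m=\max_{p\in P}p_1$, with $m\ge0$, and points $p^r\in P$ with $p^r_1=t_r$, such that
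\[
\{b:b_1\ge t_{r-1},\ b_2\le p^r_2\}\cap\Omega_1(P)=\emptyset,\qquad r=1,\dots,m.
\]
(ii) If finite sets $P_n$ increase to a dense subset of $K$, then $K\setminus\Omega_k(P_n)$ decreases to $\Gamma_k$.
\end{lemma}

\begin{proof}
For (i), let $p^r$ have the smallest second coordinate among the points of $P$ with $p_1>t_{r-1}$. If $b$ is in the first set displayed and $p\in P$ has $p_1>b_1$, then $p_2\ge p_2^r\ge b_2$. Part (ii) holds because the inequalities defining $\Omega_k$ are strict.
\end{proof}

Break ties by giving each bidder an independent lottery number for each object. Fix one bidder. Let $w_k(t)$ be the indicator that she wins object $k$ with the bid $t$, and let $c_k(t)=t\,\E w_k(t)$. Her expected utility is
\[
V(b,x)=\sum_k\big[v_k(x_k)\E w_k(b_k)-c_k(b_k)\big]+\lambda(x)\E[w_1(b_1)w_2(b_2)].
\]
Let $Y^k$ be the bid pair of the rival who ranks first among her rivals on object $k$. Let $K$ be the support of $\mu$, and let $O$ be the set of points of $K$ that are best responses for some type. The set $O$ has full probability, so it is dense in $K$.

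\begin{lemma}\label{cost}
Let $P\subset O$ be finite and let $b\in P$. Put $b_k^+=\max_{p\in P}p_k$, and let $I_k$ be the indicator of $Y^k\notin\Omega_k(P)$. Then
\[
c_k(b_k^+)-c_k(b_k)\le\E\big[(\bar v_k+\bar\lambda I_k)\big(w_k(b_k^+)-w_k(b_k)\big)\big].
\]
\end{lemma}

\begin{proof}
By symmetry take $k=1$. Apply Lemma \ref{stair}(i) with $t_0=b_1$, and write $\Delta_r=w_1(t_r)-w_1(t_{r-1})$. Some type weakly prefers $p^r$ to $(t_{r-1},p^r_2)$. Her stand-alone value is at most $\bar v_1$ and her synergy is at most $\bar\lambda$, so
\[
c_1(t_r)-c_1(t_{r-1})\le\bar v_1\E\Delta_r+\bar\lambda\,\E[\Delta_r\,w_2(p^r_2)].
\]
If $\Delta_r w_2(p^r_2)=1$, then $Y^1_1\ge t_{r-1}$ and $Y^1_2\le p^r_2$, and hence $I_1=1$. Summing over $r$ gives the result.
\end{proof}

\subsection{Deviation to the highest bids}

Let $b\in K$ be a best response for $x$, and take a finite $P\subset O$ containing $b$. Abbreviate $w_k=w_k(b_k)$ and $w_k^+=w_k(b_k^+)$, and put $\rho=1-\E[w_1w_2]$. From $V(b^+,x)\le V(b,x)$ and Lemma \ref{cost},
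\begin{equation}\label{dev}
\lambda(x)\E[w_1^+w_2^+-w_1w_2]\le\sum_k\big(\bar v_k-v_k(x_k)\big)\E[w_k^+-w_k]+\bar\lambda\sum_k\E[(w_k^+-w_k)I_k].
\end{equation}
If $w_k^+=0$, then $Y^k_k\ge b_k^+$, so $I_k=1$. Therefore
\begin{equation}\label{top}
\lambda(x)\E[1-w_1^+w_2^+]\le\bar\lambda\sum_k\E[(1-w_k^+)I_k].
\end{equation}
Add \eqref{dev} and \eqref{top}, use $\E[w_k^+-w_k]\le\rho$, and divide by $\bar\lambda$. The result is
\[
\sigma(x)\rho\le\sum_k\E[(1-w_k)I_k].
\]
Let $P$ increase to a countable dense subset of $O$. Lemma \ref{stair}(ii) gives part (a).

For part (b), note that the left side of (a) is at most $(N-1)(\mu(\Gamma_1)+\mu(\Gamma_2))$. Fix $r>0$ with $\pi=G\{\sigma\ge r\}>0$, and condition on the bidder's type lying in $\{\sigma\ge r\}$. A given rival's type lies in the same set with probability $\pi$. In that event the rival outranks her on object 1 with probability $1/2$, by symmetry. So the conditional mean of $\sigma(x)\rho$ is at least $r\pi/2$, and (b) follows. \hfill$\blacklozenge$

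\section{Proof of Theorem 2}

Until the last paragraph of this section, $B=[0,\bar u]$, and we fix an equilibrium in which every chain is null for both $\mu_1$ and $\mu_2$. We will derive a contradiction. The idea is to ask how much the type $(1,1)$ loses by copying the bid of the type $(1-h,1-h)$. Section 4.2 implies that this loss is at least of order $h^2$ for one of the bidders. Section 4.3 shows that it is $o(h^2)$ for both.

Throughout, $\{i,j\}=\{1,2\}$, and money is scaled so that $\bar\lambda=1$. The letters $c$ and $C$ denote positive constants that may depend on the equilibrium and may change from line to line. We write $x\ll x'$ if $x_k<x'_k$ for both $k$.

\subsection{Best responses near the highest bids}

Horizontal and vertical segments are chains, so the marginal bid distributions have no atoms. Expected utility is then continuous in the type and the bid. Hence best responses exist and have a closed graph, and every point of the support $K_i$ of $\mu_i$ is a best response for some type of $i$.

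\begin{lemma}\label{supp}
The two bidders have the same highest bid $\bar b_k$ on object $k$. There is $s^\circ>0$ such that, for each $k$, both marginal supports contain $[\bar b_k-s^\circ,\bar b_k]$ and both bidders bid below this interval with probability at least $1/2$.
\end{lemma}

\begin{proof}
Suppose $t$ is in $i$'s marginal support and $j$ bids below $t$ with positive probability. Then $j$ has mass in every interval $(t-\eta,t)$, since otherwise $i$ could lower the bid $t$ without changing the allocation. This shows that the highest bids agree. As there are no atoms, we can choose $s^\circ$ to satisfy the last requirement. Suppose $t\in(\bar b_k-s^\circ,\bar b_k]$ is the right endpoint of a gap in $i$'s support. The observation puts $t$ in $j$'s support. Applied to $j$, it then gives $i$ mass just below $t$, a contradiction.
\end{proof}

Bids above $\bar b_k$ are never optimal. From now on we describe a bid $b$, including a point of $K_i$, by its distance $s=\bar b-b\ge0$ from the top. Define
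\begin{align*}
R^i_k(t)&=\mu_i\{s':s'_k<t\}, & S^i(s)&=\mu_i\{s':s'\ll s\},\\
D^i_k(t)&=t-(d_k+t)R^i_k(t), & H^i_k(t)&=R^i_k(t)-D^i_k(t),
\end{align*}
where $d_k=\bar v_k-\bar b_k$. Against bidder $i$, the choice $s$ loses object $k$ with probability $R^i_k(s_k)$, and loses both with probability $S^i(s)$. A bidder with value $\bar v_k$ and no synergy would gain $D^i_k(t)$ by lowering her bid from $\bar b_k$ to $\bar b_k-t$. On $[0,s^\circ]$, each $R^i_k$ is continuous, strictly increasing and at most $1/2$.

The loss of bidder $i$ of type $x$ from choosing $s$ instead of $0$ is $L_i(s)-\Phi_x(s)$, where
\begin{align*}
L_i(s)&=H^j_1(s_1)+H^j_2(s_2)-S^j(s),\\
\Phi_x(s)&=\sum_k\big(\bar v_k-v_k(x_k)\big)R^j_k(s_k)+\big(1-\lambda(x)\big)\big[R^j_1(s_1)+R^j_2(s_2)-S^j(s)\big].
\end{align*}
In particular, $L_i$ is the loss of type $(1,1)$. The bracket is the probability of losing some object, so $\Phi_x$ is nondecreasing in $s$. Since $S^j$ is supermodular and $\lambda\ge0$, each function $L_i-\Phi_x$ is submodular. By (A4),
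\begin{equation}\label{lip}
|\Phi_x(s)-\Phi_{x'}(s)|\le C|x-x'|\big(R^j_1(s_1)+R^j_2(s_2)\big).
\end{equation}
Part (i) of the next lemma is a strict form of Shin's monotonicity argument.

\begin{lemma}\label{order}
\begin{itemize}
\item[(i)] Let $s$ and $s'$ be best responses for types $x\ll x'$ of one bidder. If $s_k<s^\circ$, then $s'_k\le s_k$.
\item[(ii)] $L_i(s\wedge p)\le L_i(s)$ for all $s$ and all $p\in K_i$. Moreover $L_i\ge0$, and each $H^j_k$ is nonnegative and nondecreasing on $[0,s^\circ]$.
\item[(iii)] $S^j(s)\ge c\,R^j_1(s_1)R^j_2(s_2)$ on $[0,s^\circ]^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Type $x'$ weakly prefers $s'$ to $s\wedge s'$. By submodularity she weakly prefers $s\vee s'$ to $s$. If $s'_k>s_k$, then $\Phi_x-\Phi_{x'}$ is strictly larger at $s\vee s'$ than at $s$, by (A3) and the strict monotonicity of $v_k$ and $R^j_k$. Type $x$ would then strictly prefer $s\vee s'$ to $s$.

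(ii) The point $p$ minimizes $L_i-\Phi_x$ for some $x$, and $\Phi_x$ is nondecreasing. So $L_i(s\vee p)\ge L_i(p)$, and submodularity gives the first claim. Applying it to a point with $p_1=0$ and then to a point with $p_2=0$ gives $L_i(s)\ge L_i(0)=0$. Finally, $H^j_1(t)=L_i(t,0)$, and every number in $[0,s^\circ]$ is the first coordinate of a point of $K_i$. So $H^j_1$ is nondecreasing there, and likewise $H^j_2$.

(iii) Let $U_k$ be the set of types $x$ of $j$ such that some $x'\ll x$ has a best response $s'$ with $s'_k<s_k$. This is an upper set. By (i), every best response $s'$ of a type in $U_k$ has $s_k'<s_k$. Conversely, an interior type with such a best response lies in the closure of $U_k$. The boundary of an upper set has area zero, so the event $\{s'_k<s_k\}$ equals $U_k$ almost surely. The inequality of \citet{harris} states that upper sets of the unit square satisfy $|U_1\cap U_2|\ge|U_1||U_2|$, where $|\cdot|$ is area. The density bounds in (A4) give the claim.
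\end{proof}

\subsection{A lower bound on the loss}

Each step of a staircase for $K_1\cup K_2$ restricts only the rival of the bidder who owns that step. The next lemma gives an inequality that holds whoever the owner is.

\begin{lemma}\label{contract}
We have $d_1,d_2>0$. After $s^\circ$ is reduced if necessary, there is $\theta\in(0,1)$ such that
\[
D^j_k(t)\le\theta H^i_k(t)\qquad\text{for all }t\in[0,s^\circ],\ k\in\{1,2\},\ \{i,j\}=\{1,2\}.
\]
\end{lemma}

\begin{proof}
By symmetry take $k=1$, and drop this subscript from $d,R,D,H$. Fix $t\le s^\circ$. In the original bid coordinates, take a finite $P\subset K_1\cup K_2$ containing a point with first coordinate $\bar b_1$, and apply Lemma \ref{stair}(i) with $t_0=\bar b_1-t$. Put
\[
\eta_r=(\mu_1+\mu_2)\{b:t_{r-1}<b_1<t_r,\ b_2<p^r_2\}.
\]
These sets are disjoint and miss $\Omega_1(P)$. The frontiers of $K_1\cup K_2$ are null, so by Lemma \ref{stair}(ii) we can choose $P$ to make $\sum_r\eta_r$ arbitrarily small.

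The intervals $[a,a']=[\bar b_1-t_r,\bar b_1-t_{r-1}]$ partition $[0,t]$. Let $\Delta$ denote an increment over one of them. Label the bidders, for this interval only, so that $p^r\in K_j$. Some type of $j$ weakly prefers $p^r$ to $(t_{r-1},p^r_2)$. Her stand-alone value is at most $\bar v_1$ and her synergy is at most $1$, so
\begin{equation}\label{own}
\Delta D^i\le\eta_r .
\end{equation}
For either bidder $l$, the definition of $D^l$ gives
\begin{equation}\label{inc}
\Delta D^l=\big(1-R^l(a')\big)(a'-a)-(d+a)\Delta R^l .
\end{equation}

If $d\le0$, then \eqref{own} and \eqref{inc} give $(a'-a)/2\le t(\Delta R^1+\Delta R^2)+\eta_r$. Summing and letting $\sum_r\eta_r\to0$ yields $R^1(t)+R^2(t)\ge1/2$, which is false for small $t>0$. Hence $d>0$. Now reduce $s^\circ$ so that
\[
\theta=\max_{l,k}\frac{d_k+s^\circ}{(1+d_k+s^\circ)\big(1-R^l_k(s^\circ)\big)}<1 .
\]
Substituting $\Delta R^l=\Delta H^l+\Delta D^l$ in \eqref{inc} gives
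\[
(1+d+a)\Delta D^l=\big(1-R^l(a')\big)(a'-a)-(d+a)\Delta H^l .
\]
Use this first for $l=j$, with $\Delta H^j\ge0$, and then for $l=i$, with \eqref{own}. We obtain
\[
\Delta D^j\le\frac{a'-a}{1+d+a}\le\theta\,\Delta H^i+2\eta_r .
\]
Also $\Delta D^i\le\theta\,\Delta H^j+2\eta_r$, directly from \eqref{own}. So the inequality holds on every interval under both labelings. Sum over the intervals and let $\sum_r\eta_r\to0$.
\end{proof}

\begin{lemma}\label{core}
There is $C$ such that, for all $z^1,z^2\in[0,s^\circ]^2$,
\[
\min_{i,k}R^i_k(z^i_k)\le C\max_i L_i(z^i).
\]
\end{lemma}

\begin{proof}
Call the minimum $m$ and the maximum $e$. Choose $t\in[0,s^\circ]$ with $\max_iR^i_1(t)=m$. Then $t\le z^i_1$ for both $i$.

We first find, for each bidder $i$, a point of small loss on the line $s_1=t$. Let $p$ have the largest second coordinate among the points of $K_i$ with $p_1\le t$. Let $p'\in K_i$ have $p'_1=t$, and put $q^i=\min(p_2,z^i_2)$. Then $(t,q^i)=(z^i\wedge p)\vee(z^i\wedge p')$. By submodularity and Lemma \ref{order}(ii),
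\begin{equation}\label{small}
L_i(t,q^i)\le2e .
\end{equation}
We also have
\begin{equation}\label{mass}
R^i_1(t)\le R^i_2(q^i).
\end{equation}
If $q^i=p_2$, this follows from the choice of $p$. Otherwise $R^i_2(q^i)\ge m\ge R^i_1(t)$.

Now use $S^j\le R^j_k=H^j_k+D^j_k$ in \eqref{small}, once for each $k$, and apply Lemma \ref{contract}. Under both labelings of the bidders,
\begin{equation}\label{cross}
H^j_1(t)\le\theta H^i_2(q^i)+2e,\qquad H^j_2(q^i)\le\theta H^i_1(t)+2e .
\end{equation}
Label them so that $q^i\le q^j$. The second inequality, with the roles exchanged, gives
$H^i_2(q^i)\le H^i_2(q^j)\le\theta H^j_1(t)+2e$.
Together with the first inequality, this shows that
\[
H^j_1(t)\le e'\quad\text{and}\quad H^i_2(q^i)\le e',\qquad\text{where } e'=\frac{2e}{1-\theta}.
\]
Inequality \eqref{small} for bidder $j$ gives $H^i_1(t)\le R^i_1(t)+2e$. Using \eqref{mass}, Lemma \ref{contract} and \eqref{cross} in turn,
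\[
R^i_1(t)\le H^i_2(q^i)+D^i_2(q^i)\le e'+\theta H^j_2(q^i)\le e'+\theta^2R^i_1(t)+4e .
\]
So $R^i_1(t)\le Ce$. Finally, $R^j_1(t)=H^j_1(t)+D^j_1(t)\le e'+\theta H^i_1(t)\le Ce$. Hence $m\le Ce$.
\end{proof}

\subsection{An upper bound on the loss}

\begin{lemma}\label{upper}
Let $z^i(h)$ be a best response for the type $(1-h,1-h)$ of bidder $i$. As $h\downarrow0$,
\[
z^i(h)\to0,\qquad R^i_k\big(z^i_k(h)\big)\ge ch^2\quad(k=1,2),\qquad L_i\big(z^i(h)\big)=o(h^2).
\]
\end{lemma}

\begin{proof}
Write $z=z^i(h)$, and take $h$ small throughout. For each $\eta\in(0,s^\circ)$, bidder $i$ chooses $s_k<\eta$ with positive probability. So some interior type has such a best response, and Lemma \ref{order}(i) gives $z\to0$. By the same lemma, all types $x\gg(1-h,1-h)$ choose $s\le z$. Hence $R^i_k(z_k)\ge ch^2$, and in particular $z_k>0$.

Comparing $z$ with the alternatives $0$, $(0,z_2)$ and $(z_1,0)$ gives
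\begin{align}
L_i(z)&\le Ch\big(R^j_1(z_1)+R^j_2(z_2)\big),\label{both}\\
H^j_k(z_k)-S^j(z)&\le Ch\,R^j_k(z_k),\qquad k=1,2.\label{one}
\end{align}
Since $S^j\le R^j_k$, \eqref{one} implies $D^j_k(z_k)\ge-ChR^j_k(z_k)$. Thus $z_k\ge(d_k/2)R^j_k(z_k)$. On the other hand, $H^i_k(z_k)\ge0$ says that $z_k\le(1+d_k+z_k)R^i_k(z_k)$. Therefore, under both labelings of the bidders,
\begin{equation}\label{comp}
R^j_k\big(z^i_k(h)\big)\le C\,R^i_k\big(z^i_k(h)\big).
\end{equation}

By \eqref{both}, it remains to prove that $R^j_k(z_k)=o(h)$ for both $k$. Call $(x^*,s^*)$ a \emph{limit pair} if it is the limit of pairs $(x^n,s^n)$, where $x^n\in(0,1)^2$ and $s^n$ is a best response for the type $x^n$ of bidder $i$. Then $s^*$ is a best response for $x^*$. Call object $k$ \emph{loose} if some limit pair has $s^*_k=0$ and $x^*\ne(1,1)$.

\medskip\noindent
\emph{Step 1. If $k$ is not loose, then $R^j_k(z_k)=o(h)$.}
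Consider the interior types of $i$ that have a best response with $s_k<z_k$. By compactness they all lie within distance $o(1)$ of $(1,1)$. By Lemma \ref{order}(i), each has a coordinate that is at least $1-h$. They therefore occupy area $o(h)$. So $R^i_k(z_k)=o(h)$, and \eqref{comp} applies.

\medskip\noindent
\emph{Step 2. No limit pair has $s^*=(0,0)$ and $x^*\neq(1,1)$.}
Suppose one does, with $x_1^*<1$, say. Fix $a\in(x_1^*,1)$, and let $y=y(h)$ be a best response for the type $(a,1-h)$. For each large $n$, we have $x^n\ll(a,1-h)$ when $h$ is small. So $y\to0$ by Lemma \ref{order}(i). Counting the types above $(a,1-h)$ gives $R^i_1(y_1)\ge c_1h$ for a fixed $c_1>0$.

Since $0$ is optimal for $x^*$ and $y$ is optimal for $(a,1-h)$,
\[
\Phi_{x^*}(y)\le L_i(y)\le\Phi_{(a,1-h)}(y).
\]
Subtract $\Phi_{(a,1)}(y)$. Use monotonicity in the type on the left and \eqref{lip} on the right. This gives
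\[
\big(v_1(a)-v_1(x_1^*)\big)R^j_1(y_1)\le Ch\big(R^j_1(y_1)+R^j_2(y_2)\big)=o(h).
\]
Given a small $t>0$, take $h=R^i_1(t)/c_1$. Then $t\le y_1(h)$, so $R^j_1(t)=o(R^i_1(t))$ as $t\downarrow0$. This contradicts \eqref{comp} with the roles of the bidders exchanged.

\medskip\noindent
\emph{Step 3. If object 1 is loose, then}
\begin{equation}\label{loose}
H^j_1(z_1)\ge cR^j_1(z_1),\qquad L_i(z)\ge H^j_2(z_2),\qquad R^j_1(z_1)\le CR^j_2(z_2).
\end{equation}
By Step 2, some type $x^*$ has a best response $(0,\tau)$ with $\tau>0$. As $\Phi_{x^*}$ is nondecreasing, $L_i(z_1,\tau)\ge L_i(0,\tau)$. That is,
\[
H^j_1(z_1)\ge S^j(z_1,\tau).
\]
Lemma \ref{order}(iii) at the point $(z_1,\min(\tau,s^\circ))$ gives the first inequality of \eqref{loose}. Since $z_2\le\tau$, we also have $H^j_1(z_1)\ge S^j(z)$, which is the second. The first inequality and \eqref{one} give $(c-Ch)R^j_1(z_1)\le S^j(z)\le R^j_2(z_2)$, which is the third. The same argument applies with the objects exchanged.

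\medskip
If both objects were loose, \eqref{loose} and its counterpart would give $L_i(z)\ge cR^j_k(z_k)>0$ for both $k$. This contradicts \eqref{both}. So at most one object is loose. Step 1 and the third inequality of \eqref{loose} then give $R^j_k(z_k)=o(h)$ for both $k$.
\end{proof}

Lemmas \ref{core} and \ref{upper} together give $ch^2\le o(h^2)$. This contradiction proves part (a).

For part (b), suppose that the limits $\mu_1,\mu_2$ give zero probability to every chain. Pass to a subsequence along which each bidder's joint distribution of type and bid converges weakly. The limiting bid marginals have no atoms. So, whenever $(x^n,b^n)\to(x,b)$, expected utility at $(x^n,b^n)$ in the $n$th equilibrium converges to expected utility at $(x,b)$ against the limit. Every point in the support of a limiting joint distribution is a limit of pairs $(x^n,b^n)$ with $b^n$ optimal for $x^n$, and every alternative bid is a limit of bids in $B_n^2$. The limit is therefore an equilibrium for $B=[0,\bar u]$, contrary to (a). \hfill$\blacklozenge$

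\section{Conclusion}

We have shown that a nonzero monotone synergy places positive probability on a curve of bids. Under regular primitives, this holds in all symmetric equilibria. With two bidders it also holds in all equilibria with continuous bids and in all fine-grid limits. A solution method that presumes a joint bid density therefore cannot produce an equilibrium in these settings. Nor can every bidder's type be a Lipschitz function of her bids, since the Lipschitz image of a chain has area zero.

We have not addressed existence with continuous bids. The results for finite grids and their limits do not depend on it. Theorem 2 gives no explicit bound on the probability of the chain, and it would be useful to have one. Our proofs also leave open the case of three or more objects, and that of asymmetric equilibria with three or more bidders.

\end{document}
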